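# End-to-end error bounds for piecewise deterministic generative models

Claude

*Autonomous unpublished manuscript*

## Abstract

Piecewise deterministic generative models produce samples by reversing in time the Zig-Zag process, the Bouncy Particle Sampler, or Randomised Hamiltonian Monte Carlo. The known total variation bound for these models assumes exact simulation, contains unspecified mixing constants, and measures the learning error by a quantity that the training losses do not control. We remove these three restrictions for all three models, simulating the backward process on a Poisson grid and assuming no regularity of the network. For Randomised Hamiltonian Monte Carlo, $\widetilde O(\sqrt{(d+\mathbb E|X|^2)/\varepsilon})$ steps give accuracy $\varepsilon$ for every data density with a finite second moment, without early stopping. For the Zig-Zag process and data with bounded coordinates and relative Fisher information $I$, $\widetilde O(d+\sqrt{(d+I)/\varepsilon})$ steps suffice. For these two models we show that the dependence on the second moment and on the Fisher information is sharp at constant accuracy. For the Bouncy Particle Sampler we obtain polynomial bounds.

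## 1 Introduction

Diffusion-based generative models come with guarantees that account for initialisation, learning and discretisation, and that are polynomial in the dimension under weak conditions on the data (Chen et al., 2023; Benton et al., 2024; Conforti et al., 2025; Chen et al., 2026). Bertazzi et al. (2024) proposed to replace the noising diffusion by a piecewise deterministic Markov process (PDMP; Davis, 1993). They built models on the Zig-Zag process (ZZP; Bierkens et al., 2019a), the Bouncy Particle Sampler (BPS; Bouchard-Côté et al., 2018) and Randomised Hamiltonian Monte Carlo (RHMC; Bou-Rabee and Sanz-Serna, 2017). Their Theorem 1 bounds the total variation error by

$$Ce^{-\gamma T}+2\,\mathbb E\Big[1-\exp\Big(-\int_0^Tg_t(Z_t)\,dt\Big)\Big],\tag{1}$$

where $Z$ is the forward process and $g$ is an $L^1$ discrepancy between the true and learned backward jumps. This result leaves out the error of simulating the backward process. Its constants $C,\gamma$ have no stated dependence on the dimension. Moreover, $g$ is not the quantity minimised in training.

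Other available results do not close these gaps. Ren et al. (2026) bound the Kullback–Leibler error of general denoising Markov models, using a different loss and regularity assumptions on the forward marginals. The numerical analysis of PDMPs (Bertazzi et al., 2022, 2023; Lu and Luo, 2026) requires regular jump rates. The closest work on simulation concerns discrete diffusions, for which Chen and Ying (2024) use uniformisation and Huang et al. (2025) cap the learned rates at a known bound on the true ones. We borrow this algorithmic idea. However, a PDMP has not jumped by time $t$ with positive probability, so it does not smooth its initial law, and no such a priori bound is available. Our main task is to control the tails of the backward rates.

The paper makes four contributions.

1) We extend (1) to a sampler with finitely many steps, and bound the additional error by the regularity of the forward jump flux along the flow; see Theorem 1.

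2) We prove tail bounds for the backward rates of RHMC, ZZP and BPS; see Lemmas 4–7.

3) We deduce bounds with universal constants that cover all three sources of error and involve only the training losses of Bertazzi et al. (2024); see Theorem 2, our main result.

4) We give lower bounds for RHMC and ZZP, both on the number of steps and on the required training accuracy; see Proposition 2.

**Notation.** We write $\|\mu-\mu'\|_{\rm TV}=\sup_A|\mu(A)-\mu'(A)|$ and $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. For probability measures, ${\rm TV}^2\le H^2\le{\rm KL}$. The letters $c,C$ denote positive universal constants from now on, and $a\lesssim b$ means $a\le Cb$.

## 2 PDMP based generative models

### 2.1 The forward processes

A PDMP $Z_t=(X_t,V_t)$ on $\mathsf E=\mathbb R^d\times\mathsf V$ follows a continuous flow $(\varphi_t)_{t\in\mathbb R}$, and jumps from $z$ at rate $\lambda(z)$ to a state drawn from $Q(z,\cdot)$. We start it from $\mu_\star\otimes\nu$, where $\mu_\star$ is the data distribution, and denote its stationary law by $\pi\otimes\nu$. For a horizon $T\ge1$, put $\Delta_T=\|\mathcal L(Z_T)-\pi\otimes\nu\|_{\rm TV}$. In the three examples below, $\pi$ is standard normal and the refreshment rate is $1$.

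**The Zig-Zag process.** Here $\nu$ is uniform on $\{\pm1\}^d$ and $\varphi_t(x,v)=(x+tv,v)$. The map $\mathscr R_i$, which changes the sign of $v_i$, is applied at rate $\lambda_i(x,v)=1+(x_iv_i)_+$.

**The Bouncy Particle Sampler.** Here $\nu$ is standard normal and the flow is that of ZZP. The velocity is redrawn from $\nu$ at rate $1$. The reflection $\mathscr R(x,v)=(x,v-2(x\cdot v)x/|x|^2)$ is applied at rate $(x\cdot v)_+$.

**Randomised Hamiltonian Monte Carlo.** Here $\nu$ is standard normal and $\varphi_t(x,v)=(x\cos t+v\sin t,\,v\cos t-x\sin t)$. The velocity is redrawn from $\nu$ at rate $1$.

The general results use only the following structure.

**H1.** *The PDMP is non-explosive, $\lambda$ is continuous, and $\int_0^T\mathbb E\lambda(Z_t)dt<\infty$. The flow preserves a $\sigma$-finite measure $\mathfrak m$, with respect to which $\mu_\star\otimes\nu$ has a density $p_0$. Finally, $\lambda(z)Q(z,dz')=\kappa(z,z')k(z,dz')$, where $\mathfrak m(dz)k(z,dz')$ is $\sigma$-finite and symmetric.*

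The three examples satisfy H1 whenever $\mu_\star$ has a density and a finite second moment. Take for $\mathfrak m$ the Lebesgue measure, with counting measure on the velocities for ZZP. Take for $k(z,\cdot)$, respectively, $\sum_i\delta_{\mathscr R_iz}$, $\delta_{\mathscr Rz}+\delta_x\otimes{\rm Leb}$ and $\delta_x\otimes{\rm Leb}$.

### 2.2 Time reversal

We index backward processes by forward time, so they run from $T$ down to $0$. Let $p_t$ be the density of $Z_t$. Define the *jump flux* and the transport operator with killing by

$$j_t(z)=\int p_t(z')\kappa(z',z)k(z,dz'),\qquad S_uh(z)=e^{-\int_0^u\lambda(\varphi_{-s}z)ds}\,h(\varphi_{-u}z).$$

Let $D$ denote differentiation along the flow lines $t\mapsto(t,\varphi_tz)$. The next formula for the time reversal is due to Conforti and Léonard (2022) and Bertazzi et al. (2024). Appendix A.1 derives it under H1, with no condition on the domain of the generator.

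**Proposition 1.** *Assume H1. Then $Z_t$ has the density*

$$p_t=S_tp_0+\int_0^tS_uj_{t-u}\,du.\tag{2}$$

*On almost every flow line, $p$ is absolutely continuous and $Dp=j-\lambda p$. Also $j=0$ almost everywhere on $\{p=0\}$. The time reversal of $Z$ is the PDMP with the reversed flow and with jump measure and rate*

$$\overleftarrow K_t(z,dz')=\frac{p_t(z')}{p_t(z)}\kappa(z',z)k(z,dz'),\qquad\overleftarrow\lambda_t=\frac{j_t}{p_t}.\tag{3}$$

### 2.3 Approximating the backward characteristics

We keep the parametrisations and losses of Bertazzi et al. (2024). Let $\omega$ be the positive probability density on $[0,T]$ from which training times are drawn. Throughout, $\ell>0$ is an upper bound on the excess loss defined below, and networks are only assumed measurable.

**BPS and RHMC.** The network is a positive conditional density $p_\theta(v|x,t)$. The learned jump measure $\overline K_t$ is obtained by replacing $p_t(x,v')/p_t(x,v)$ in (3) with $p_\theta(v'|x,t)/p_\theta(v|x,t)$. The excess maximum likelihood loss satisfies

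$$\int_0^T\omega(t)\,\mathbb E\,{\rm KL}\big(p_t(\cdot|X_t)\,\|\,p_\theta(\cdot|X_t,t)\big)\,dt\le\ell.$$

**ZZP.** The $i$-th backward rate is $w_ir_i$, where $w_i=\lambda_i\circ\mathscr R_i$ and $r_i=(p_t\circ\mathscr R_i)/p_t$. The network returns estimates $s_i\ge0$ of $r_i$. Set $\delta_i=|(1+s_i)^{-1}-(1+r_i)^{-1}|$. The excess ratio matching loss, based on Hyvärinen (2007), satisfies

$$\int_0^T\omega(t)\sum_{i=1}^d\mathbb E\big[\delta_i^2(t,Z_t)+\delta_i^2(t,\mathscr R_iZ_t)\big]dt\le\ell.\tag{4}$$

We define $\overline K_t$ through the clipped rates $w_i\,(s_i\wedge L)$, for a level $L$ specified below.

### 2.4 Simulating the backward process

Fix $N>0$, and put $\Lambda_t=N\omega(t)$ and $\overline\lambda_t(z)=\overline K_t(z,\mathsf E)$. We use Poisson thinning (Lewis and Shedler, 1979) with a cap.

1. Draw $\overline Z_T\sim\pi\otimes\nu$ and a Poisson process on $[0,T]$ with intensity $\Lambda_t$.
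2. Between the Poisson times, follow the flow backwards.
3. At a Poisson time $t$ and state $z$, jump with probability $1\wedge(\overline\lambda_t(z)/\Lambda_t)$ to a state drawn from $\overline K_t(z,\cdot)/\overline\lambda_t(z)$.
4. Return $\overline X_0$.

The expected number of steps is $N$. Each step needs one evaluation of $\overline\lambda$ and at most one draw from the learned kernel. The grid is random, unlike that of the splitting schemes of Bertazzi et al. (2024). Some randomisation is necessary in our generality, because the losses do not see the values of a network at finitely many fixed times.

## 3 Error bounds in total variation distance

We bound the error of the entire trajectory,

$${\rm Err}:=\big\|\mathcal L((Z_t)_{t\le T})-\mathcal L((\overline Z_t)_{t\le T})\big\|_{\rm TV}\ \ge\ \|\mu_\star-\mathcal L(\overline X_0)\|_{\rm TV},$$

with both paths taken right-continuous. For finite measures let $g(K,K')=\max\{(K-K')_+(\mathsf E),(K'-K)_+(\mathsf E)\}$, and put $g_t(z)=g(\overleftarrow K_t(z,\cdot),\overline K_t(z,\cdot))$.

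**Theorem 1.** *Assume H1. Then*

$${\rm Err}\le\Delta_T+2\,\mathbb E\Big[1-e^{-\int_0^T(g_t(Z_t)\wedge\Lambda_t)dt}\Big]+2\,\mathbb E\Big[1\wedge\int_0^T(\overleftarrow\lambda_t(Z_t)-\Lambda_t)_+dt\Big].\tag{5}$$

*Moreover, for $t\in(0,T]$ and $\Lambda\ge2/t$,*

$$\mathbb E(\overleftarrow\lambda_t(Z_t)-\Lambda)_+\le\frac\Lambda2\int_0^{2/\Lambda}\big\|(j_t-2S_uj_{t-u})_+\big\|_{L^1(\mathfrak m)}du.\tag{6}$$

Appendix A.2 contains the proof. It also covers exact simulation of a non-explosive learned process, that is $\Lambda_t=\infty$, in which case (5) gives back (1). The last term of (5) does not depend on the network and vanishes as $N\to\infty$.

To make each term explicit we use one of two conditions on the data.

**H2.** *$\mu_\star$ has a Lebesgue density and $\mathcal M:=d+\int|x|^2d\mu_\star<\infty$.*

**H3.** *$f=d\mu_\star/d\pi$ exists and $\sqrt f\in H^1(\pi)$. We set $\mathcal I:=d+\int|\nabla\log f|^2d\mu_\star$.*

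H3 is the finite Fisher information condition used for diffusions by Conforti et al. (2025). It allows densities that vanish and scores that are not Lipschitz.

**Theorem 2.** *Let $T\ge1$, and consider any network with excess loss at most $\ell$.*

*(a) (RHMC.) Assume H2 and take $\omega(t)\propto|\sin t|^{-2/3}$. Then*

$${\rm Err}\lesssim\sqrt{\mathcal M}\,e^{-T/6}+\Big(T^{5/4}\mathcal M^{1/4}\sqrt\ell+N\ell\Big)+\frac{T^4\mathcal M}{N^2}.\tag{7}$$

*(b) (ZZP.) Assume H3. Take $\omega$ uniform, $L=(\mathcal I/(T\ell))^{1/4}$ and $N\ge48T^2d$. Then*

$${\rm Err}\lesssim\Big(\mu_\star(|x|_\infty>cT)+de^{-cT}\Big)+T^{3/2}\sqrt{\mathcal I\ell}+\frac{T^6\,\mathcal I\log^2N}{N^2}.\tag{8}$$

*(c) (BPS.) Assume H3 and $d\ge2$, and take $\omega$ uniform. Then $\Delta_T\lesssim d\,\mathcal I/T$ and*

$${\rm Err}\lesssim\Delta_T+\sqrt{T\mathcal IN\ell}+\frac{T^2\mathcal I}{\sqrt N}.\tag{9}$$

The three parts are proved in Appendices B, C and D. In each bound the three terms come from initialisation, learning and simulation, in that order. For $\varepsilon\le1/2$, parameters of the following orders give ${\rm Err}\lesssim\varepsilon$. Here $R$ satisfies $\mu_\star(|x|_\infty>R)\le\varepsilon$.

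| Model | Horizon $T$ | Steps $N$ | Excess loss $\ell$ |
|---|---|---|---|
| RHMC | $\log(\mathcal M/\varepsilon)$ | $T^2\sqrt{\mathcal M/\varepsilon}$ | $\varepsilon^2/(T^{5/2}\sqrt{\mathcal M})$ |
| ZZP | $R+\log(d/\varepsilon)$ | $T^2d+T^3\sqrt{\mathcal I/\varepsilon}\,\log(T\mathcal I/\varepsilon)$ | $\varepsilon^2/(T^3\mathcal I)$ |
| BPS | $d\,\mathcal I/\varepsilon$ | $T^4\mathcal I^2/\varepsilon^2$ | $\varepsilon^4/(T^5\mathcal I^3)$ |

The bound (7) concerns $\mu_\star$ itself and is uniform over all densities with a given second moment, however irregular. For normalised data it needs $\widetilde O(\sqrt{d/\varepsilon})$ steps. This count is not directly comparable with those for diffusions, since a conditional density that can be sampled provides more than a score.

## 4 Lower bounds

The next result concerns the samplers of Theorem 2 and is proved in Appendix E.

**Proposition 2.** *(a) (RHMC.) Let $\mu_\star=\mathcal N(me_1,{\rm I}_d)$ with $m\ge C\vee\sqrt d$, so that $\mathcal M\asymp m^2$.*

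- *Every network has ${\rm Err}\ge c-CN/(T\sqrt{\mathcal M})$.*
- *Some network with excess loss at most $C/\sqrt{\mathcal M}$ has $\|\mu_\star-\mathcal L(\overline X_0)\|_{\rm TV}\ge c$ whenever the first and last terms of (7) are at most $c$.*

*(b) (ZZP.) Let $\mu_\star=\mathcal N(0,\sigma^2)\otimes\mathcal N(0,{\rm I}_{d-1})$ with $1/\sigma\ge100\vee\sqrt d$, so that $\mathcal I\asymp\sigma^{-2}$.*

- *Every network has $\|\mu_\star-\mathcal L(\overline X_0)\|_{\rm TV}\ge0.9-CN/(T\sqrt{\mathcal I})$.*
- *For some network with excess loss at most $CT^2/\mathcal I$, this distance is at least $1/2$ for all $N$ and $L$.*

*(c) (ZZP.) For $\mu_\star=\mathcal N(0,{\rm I}_d/100)$, every network has $\|\mu_\star-\mathcal L(\overline X_0)\|_{\rm TV}\ge3/4-N/d$.*

Thus, at small constant accuracy, the powers of $d$, $\mathcal M$ and $\mathcal I$ in the first two rows of the table cannot be improved, up to logarithms and powers of $T$. Part (b) also shows that the ZZP sampler admits no guarantee that depends on the data only through $\mathcal M$.

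## 5 Discussion and conclusions

The losses used to train piecewise deterministic generative models control their sampling error, with polynomially many steps and no regularity of the network. The analysis also separates the models. Gaussian velocities make the cost of RHMC independent of the smoothness of the data, whereas the cost of ZZP grows with the Fisher information.

Several questions remain open. We do not expect the exponents for BPS to be sharp, and we have not shown that the dependence on $\varepsilon$ is optimal. The lower bounds apply to the sampler of Section 2.4 rather than to all algorithms, and the one on the number of RHMC steps concerns trajectories. Splitting schemes on a deterministic grid would require a separate analysis, with a loss adapted to the grid.

# Appendix

Appendix A proves the general results and two lemmas shared between models. Appendices B–D prove Theorem 2, and Appendix E proves the lower bounds. Inside expectations, functions are evaluated at $(t,Z_t)$ unless stated otherwise. Since ${\rm Err}\le1$, in proving (7)–(9) we may assume that their right-hand sides are below any fixed universal constant.

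## A General results

### A.1 Proof of Proposition 1

Define a measure $\mathfrak m_n$ on paths with $n$ jumps by drawing $z_0$ from $\mathfrak m$, the times $t_1<\dots<t_n$ from Lebesgue measure, and each $z_{t_l}$ from $k(z_{t_l-},\cdot)$. The flow preserves $\mathfrak m$ and $\mathfrak m\otimes k$ is symmetric. We therefore get the same measure by drawing the state at any other fixed time from $\mathfrak m$ and building the path outwards from it. With respect to $\sum_n\mathfrak m_n$, the law of $Z$ has density

$$p_0(z_0)\,e^{-\int_0^T\lambda(z_t)dt}\prod_l\kappa(z_{t_l-},z_{t_l}).\tag{10}$$

Hence $Z_t$ has a density. The pairs formed by a jump time and the state after that jump have intensity $j_t(z)\,dt\,\mathfrak m(dz)$. Splitting according to the last jump before $t$ gives (2), and we always use this version of $p$.

Since $\|j_t\|_1=\mathbb E\lambda(Z_t)$ is integrable in $t$, (2) gives absolute continuity and $Dp=j-\lambda p$ on almost every line. The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Thus $j=0$ almost everywhere on $\{p=0\}$.

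It follows that almost surely $p>0$ at the start of every deterministic segment of $Z$, and hence on the entire segment. On a segment from time $s$ to time $t$ we have $D\log p=\overleftarrow\lambda-\lambda$, so

$$p_s(z_s)e^{-\int_s^t\lambda}=p_t(z_{t-})e^{-\int_s^t\overleftarrow\lambda}.$$

Multiplying these identities, we see that (10), almost everywhere where it is positive, equals

$$p_T(z_T)\,e^{-\int_0^T\overleftarrow\lambda_t(z_t)dt}\prod_l\frac{p_{t_l}(z_{t_l-})}{p_{t_l}(z_{t_l})}\kappa(z_{t_l-},z_{t_l}).$$

This is the density of the PDMP (3), started from $p_T$, on paths with finitely many jumps. It has mass at most one and (10) has mass one, so the two laws agree. ∎

### A.2 Proof of Theorem 1

The following coupling is that of Durmus et al. (2021, Theorem 11), which also underlies (1).

**Lemma 1.** *Let $Z^1,Z^2$ be non-explosive PDMPs with the same flow and jump measures $K^1_t,K^2_t$. Put $A_t=\int_0^tg(K^1_s(Z^1_s,\cdot),K^2_s(Z^1_s,\cdot))ds$. The total variation distance between their path laws on $[0,T]$ is at most $\|\mathcal L(Z^1_0)-\mathcal L(Z^2_0)\|_{\rm TV}+2\mathbb E[1-e^{-A_T}]$.*

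*Proof.* Couple the initial states maximally. While the processes agree, let them jump together according to $K^1\wedge K^2$. Generate the remaining jumps of both from one clock of rate $g$. Let $\tau$ be its first ring, with $\tau=\infty$ if the initial states differ. The compensation formula gives

$$\mathbb E[e^{-A_\tau}\mathbf 1_{\tau\le T}]\le\mathbb E\int_0^Te^{-A_t}dA_t=\mathbb E[1-e^{-A_T}].$$

Also $\mathbb E[(1-e^{-A_\tau})\mathbf 1_{\tau\le T}]\le\mathbb E[1-e^{-A_T}]$. The sum of the two left-hand sides is $\mathbb P(\tau\le T)$. ∎

The sampler is the backward PDMP with jump measure $K^\Lambda=(1\wedge\Lambda/\overline\lambda)\overline K$. We claim that

$$g(\overleftarrow K,K^\Lambda)\le(g_t\wedge\Lambda)+(\overleftarrow\lambda-\Lambda)_+.$$

The left side is at most $\overleftarrow\lambda\vee\Lambda=\Lambda+(\overleftarrow\lambda-\Lambda)_+$. It equals $g_t$ if $\overline\lambda\le\Lambda$. If $\overline\lambda>\Lambda$, then $(K^\Lambda-\overleftarrow K)_+(\mathsf E)\le g_t$ and

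$$(\overleftarrow K-K^\Lambda)_+(\mathsf E)=(K^\Lambda-\overleftarrow K)_+(\mathsf E)+\overleftarrow\lambda-\Lambda.$$

This proves the claim. Now (5) follows from Lemma 1, Proposition 1 and $1-e^{-a-b}\le1-e^{-a}+1\wedge b$.

For (6), note that $\mathbb E(\overleftarrow\lambda_t-\Lambda)_+\le\|(j_t-\Lambda p_t)_+\|_1$. By (2), $\Lambda p_t$ is at least the average of $2S_uj_{t-u}$ over $u\in[0,2/\Lambda]$. Convexity of the positive part concludes the proof. ∎

### A.3 From the likelihood loss to the jump measures

Let $p^X_t$ be the density of $X_t$. Put $q_t(x,v)=p_t^X(x)p_\theta(v|x,t)$ and $h_t=H(p_t,q_t)$, so that $\int\omega(t)h_t^2dt\le\ell$.

**Lemma 2.** *For RHMC and $\Lambda\ge1$,*

$$\mathbb E[g_t\wedge\Lambda]\lesssim\Lambda h_t^2+h_t\Big(\mathbb E\big[(\overleftarrow\lambda_t\wedge\Lambda)^2+\lambda^2\big]\Big)^{1/2}+\mathbb E(\overleftarrow\lambda_t-\Lambda)_+.$$

*For BPS the same bound holds with the extra term $\mathbb E|X_t\cdot V_t|^2/\Lambda$.*

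*Proof.* Drop the index $t$ and set $\eta=|\sqrt p-\sqrt q|$. Let $\mathsf B=\{p>0,\ p/2\le q\le2p\}$. Outside $\mathsf B$ we have $p\lesssim\eta^2$, so that region contributes at most $C\Lambda h^2$. For BPS, also remove $\{|x\cdot v|>\Lambda\}$ from $\mathsf B$. By Markov's inequality this costs the extra term.

Jumps do not change the position, so $\overline K$ is given by (3) with $q$ in place of $p$. For $z\in\mathsf B$,

$$g_t(z)\le\overleftarrow\lambda(z)\Big|\frac{p(z)}{q(z)}-1\Big|+\frac2{p(z)}\int|q-p|(z')\,\kappa(z',z)k(z,dz').$$

On $\mathsf B$ we have $|p/q-1|\le1\wedge(C\eta/\sqrt p)$. The first term is therefore at most $(\overleftarrow\lambda-\Lambda)_++C(\overleftarrow\lambda\wedge\Lambda)\eta/\sqrt p$, and Cauchy–Schwarz applies.

The forward rate of jumping from any $z'$ into $\mathsf B$ is at most $\lambda(z')\wedge2\Lambda$, because reflections preserve $|x\cdot v|$. Use the symmetry of $\mathfrak m\otimes k$ and $|q-p|\le\eta^2+2\eta\sqrt p$. The integral of the second term against $p\mathbf 1_{\mathsf B}$ is then at most $4\Lambda h^2+4h(\mathbb E\lambda^2)^{1/2}$. ∎

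### A.4 Consequences of finite Fisher information

**Lemma 3.** *For ZZP or BPS under H3, $\mathbb E|X_t|^2\le2\mathcal I$. The map $t\mapsto p_t$ is absolutely continuous in $L^1$, and*

$$\partial_tp_t(z)=-p_t(z)\,\mathbb E[V_0\cdot\nabla\log f(X_0)\mid Z_t=z].\tag{11}$$

*In particular, $\int(\partial_tp_t)^2/p_t\,d\mathfrak m\le\int|\nabla\log f|^2d\mu_\star$.*

*Proof.* The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that ${\rm KL}(\mu_\star\|\pi)\le\frac12\int|\nabla\log f|^2d\mu_\star$. By data processing and the variational formula for entropy,

$$\tfrac14\mathbb E|X_t|^2\le{\rm KL}(\mu_\star\|\pi)+\log\int e^{|x|^2/4}d\pi\le\tfrac12\mathcal I.$$

Let $\check Z$ be the time reversal of the stationary process, indexed by elapsed time. By Proposition 1 it is a homogeneous PDMP. If $p_\infty$ denotes the stationary density, then $p_t(z)=p_\infty(z)\mathbb E_zf(\check X_t)$. Almost surely under the stationary law,

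$$f(\check X_t)-f(\check X_0)=-\int_0^t\check V_s\cdot\nabla f(\check X_s)ds.$$

This is clear for smooth $f$, and extends to $f\in W^{1,1}(\pi)$ by approximation and stationarity. Hence $\partial_tp_t(z)=-p_\infty(z)\mathbb E_z[\check V_t\cdot\nabla f(\check X_t)]$, which is (11) by Bayes' formula. The last claim follows from Jensen's inequality. ∎

## B Proof of Theorem 2 for RHMC

We use the Gaussian estimate

$$H^2\big(\mathcal N(y,\Sigma),\mathcal N(0,{\rm I})\big)\lesssim|y|^2+\|\Sigma-{\rm I}\|_F^2.\tag{12}$$

It follows from the formula for KL when $\|\Sigma-{\rm I}\|_F\le1/2$, and from $H^2\le2$ otherwise.

Given the refreshment times, $Z_t$ is a linear function of $X_0$ and independent standard normal vectors. It is standard normal when $X_0$ is. Therefore, given these times and $X_0$,

$$Z_t\sim\mathcal N\big(\zeta_t\otimes X_0,\ ({\rm I}_2-\zeta_t\zeta_t^{\mathsf T})\otimes{\rm I}_d\big).$$

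Here $\zeta_t=(a_t,b_t)$ starts at $(1,0)$, solves $\dot a=b$, $\dot b=-a$, and has $b$ reset to $0$ at each refreshment.

### B.1 Initialisation error

Let $W=a^2+b^2+ab/2\ge\frac34|\zeta|^2$. The generator of $\zeta$ maps $W$ to $-\frac12(a^2+b^2+ab)\le-W/3$. Thus $\mathbb E|\zeta_T|^2\le\frac43e^{-T/3}$. By convexity, (12) and $|\zeta_T|\le1$,

$$\Delta_T^2\lesssim\mathbb E\big[|\zeta_T|^2|X_0|^2+d|\zeta_T|^4\big]\lesssim\mathcal Me^{-T/3}.$$

### B.2 Tails of the backward rate

**Lemma 4.** *Assume H2 and set $\beta_t=\sqrt{T\mathcal M}/|\sin t|$. For all $\Lambda>0$,*

$$\mathbb E(\overleftarrow\lambda_t-\Lambda)_+\lesssim1\wedge\frac{\beta_t^2}{\Lambda^2},\qquad\mathbb E\big[\overleftarrow\lambda_t^{\,2}\big]\lesssim\beta_t.$$

*Proof.* The second claim follows from the first and $y^2=2\int_0^\infty(y-\Lambda)_+d\Lambda$. Since $\mathbb E\overleftarrow\lambda_t\le1$, we may assume $\Lambda\ge2\beta_t$. Then $\Lambda\ge2/t$ and (6) applies.

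Here $j_t=p_t^X\otimes\nu$ and $S_uh=e^{-u}h\circ\varphi_{-u}$. For $y,y'\ge0$ we have $(y-2y')_+\le2(\sqrt y-\sqrt{y'})^2$. Hence

$$\|(j_t-2S_uj_{t-u})_+\|_1\lesssim u^2+H^2(j_t,\,j_{t-u}\circ\varphi_{-u}).\tag{13}$$

Given $X_0$ and the refreshment times, $X_t\sim\mathcal N(a_tX_0,\sigma_t^2{\rm I}_d)$ with $\sigma_t^2=1-a_t^2$. At time $\tau$ into a segment that starts at $s$, we have $a_{s+\tau}=a_s\cos\tau$ and $\sigma_{s+\tau}=|(\sigma_s\cos\tau,\sin\tau)|$. So $a$ and $\sigma$ are $1$-Lipschitz.

Both densities in (13) are mixtures of Gaussians over $X_0$ and the refreshment times. The component of the first has mean $(a_tX_0,0)$ and covariance ${\rm diag}(\sigma_t^2,1)\otimes{\rm I}_d$. The component of the second has mean $a_{t-u}(\cos u,-\sin u)\otimes X_0$ and covariance

$$\begin{pmatrix}\sigma_{t-u}^2\cos^2u+\sin^2u&a_{t-u}^2\sin u\cos u\\a_{t-u}^2\sin u\cos u&1-a_{t-u}^2\sin^2u\end{pmatrix}\otimes{\rm I}_d.$$

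Divide positions by $\sigma_t$. If $u\le\sigma_t$, the means then differ by $O(u|X_0|/\sigma_t)$, and the entries of the $2\times2$ matrices differ by $O(u/\sigma_t)$. By (12), the squared Hellinger distance between the components is at most $Cu^2(d+|X_0|^2)/\sigma_t^2$. This bound is trivial if $u>\sigma_t$.

Let $\tau_0,\dots,\tau_n$ be the lengths of the segments in $[0,t]$. Then $|\sin t|\le\sum_l|\sin\tau_l|$, so by Cauchy–Schwarz

$$\sigma_t^2=1-\prod_l\cos^2\tau_l\ge1-e^{-\sum_l\sin^2\tau_l}\ge1-e^{-\sin^2t/(n+1)}\ge\frac{\sin^2t}{2(n+1)}.$$

Since $\mathbb E[n+1]\le2T$ and $n$ is independent of $X_0$, joint convexity of $H^2$ bounds (13) by $Cu^2\beta_t^2$. Inserting this in (6) proves the lemma. ∎

### B.3 Conclusion

We have $\Lambda_t\asymp(N/T)|\sin t|^{-2/3}$, and we may assume $\Lambda_t\ge1$. Theorem 1 and Lemmas 2 and 4 give

$${\rm Err}\lesssim\Delta_T+\int_0^T\Big(\Lambda_th_t^2+h_t\sqrt{\beta_t}+\frac{\beta_t^2}{\Lambda_t^2}\Big)dt.$$

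The first term integrates to at most $N\ell$. The second integrates to at most $(\ell\int\beta_t/\omega(t)\,dt)^{1/2}$, and

$$\int_0^T\frac{\beta_t}{\omega(t)}dt\lesssim T\sqrt{T\mathcal M}\int_0^T|\sin t|^{-1/3}dt\lesssim T^{5/2}\sqrt{\mathcal M}.$$

The third integrates to at most $CT^3\mathcal MN^{-2}\int_0^T|\sin t|^{-2/3}dt\lesssim T^4\mathcal M/N^2$. This proves (7). ∎

## C Proof of Theorem 2 for ZZP

Given the initial state, the coordinates of the ZZP evolve independently. By Proposition 1 and $w_i\ge1$, for almost every $t$ and all $\psi\ge0$,

$$\mathbb E\psi(\mathscr R_iZ_t)=\mathbb E[r_i\,\psi(Z_t)].\tag{14}$$

Suppose that, given some variable $Y$, the $i$-th coordinate is a one-dimensional ZZP satisfying H1 and independent of the other coordinates. Let $\tilde r_i$ be its density ratio. Applying (14) both conditionally and unconditionally gives

$$r_i=\mathbb E[\tilde r_i\mid Z_t].\tag{15}$$

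### C.1 Initialisation error

Exponential ergodicity is known (Bierkens et al., 2019b), but we need its dependence on the starting point. In dimension one, let $W\ge1$ be a $C^1$ function equal to $e^{|x|}(1+\frac12\mathbf 1_{xv>0})$ for $|x|\ge4$. On that region the generator $\mathscr L$ satisfies $\mathscr LW=-W/2$ if $xv<0$, and $\mathscr LW=(1-\frac{1+|x|}3)W$ if $xv>0$. Hence $\mathscr LW\le-W/2+C\mathbf 1_{|x|\le4}$.

The flip rate is at least $1$ and locally bounded. For each large $t$, paths with one or two flips therefore give a density bounded below on $[-1,1]\times\{1\}$, uniformly over a compact set of starting points. So the process is irreducible and aperiodic, and compact sets are small. For such a process the drift inequality implies $\|\mathbb P_z(Z_t\in\cdot)-\pi\otimes\nu\|_{\rm TV}\le CW(z)e^{-2ct}$ (Down et al., 1995, Theorem 5.2). We take $c\le1$. Summing over coordinates on $\{|X_0|_\infty\le cT\}$ yields

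$$\Delta_T\le\mu_\star(|x|_\infty>cT)+Cde^{-cT}.\tag{16}$$

### C.2 Third moments of the density ratios

**Lemma 5.** *Under H3, $\sum_i\int_0^T\mathbb E[w_i^2(1+r_i)^3]dt\lesssim T\mathcal I$.*

*Proof.* First let $d=1$ and fix $v$. Write $a=p_t(x,v)$, $b=p_t(x,-v)$, $r=b/a$, $\lambda=\lambda(x,v)$ and $w=\lambda(x,-v)$. Here $D=\partial_t+v\partial_x$. Proposition 1 gives

$$Da=wb-\lambda a,\qquad(\partial_t-v\partial_x)b=\lambda a-wb.$$

Consequently $Db=2\partial_tb+wb-\lambda a$ in the sense of distributions. This is integrable by Lemma 3, so $b$ has a version that is absolutely continuous along almost every line of velocity $v$. Its initial value equals that of $a$, because $t\mapsto p_t$ is continuous in $L^1$ and $V_0$ is uniform. For any $\alpha\ge2$ we have $D(b-\alpha a)=2\partial_tb-(\alpha-1)(wb-\lambda a)$, and so

$$D(b-\alpha a)_+\le\mathbf 1_{b>\alpha a}\big(2|\partial_tb|+\lambda b-(\alpha-1)wb\big),\qquad(b-\alpha a)_+\big|_{t=0}=0.\tag{17}$$

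Put $\eta=2|\partial_tb|/b+2\lambda$. Since $|Dw|\le1\le w\lambda$,

$$D\big[w(b-\alpha a)_+\big]\le\mathbf 1_{b>\alpha a}\Big(wb\eta-\frac\alpha2w^2b\Big).$$

The integral of the left side over each line is non-negative. Integrating over $[0,T]\times\mathbb R$ therefore gives

$$\frac\alpha2\iint w^2b\,\mathbf 1_{r>\alpha}\le\iint wb\eta\,\mathbf 1_{r>\alpha}.$$

Now integrate over $\alpha\in[2,n]$ and apply Cauchy–Schwarz. The finite quantity $A_n=\iint w^2b\,(r\wedge n)^2$ satisfies

$$A_n\le4\iint w^2b+4\Big(A_n\iint b\eta^2\Big)^{1/2}.$$

Hence $A_n\lesssim\iint b(w^2+\eta^2)$. Let $n\to\infty$, sum over $v$ and use Lemma 3 to obtain

$$\int_0^T\mathbb E[w^2r^3]dt\lesssim T\int|(\log f)'|^2d\mu_\star+\int_0^T\mathbb E[1+X_t^2]dt.$$

In dimension $d$, apply this to the $i$-th coordinate given $Y=(X_0^l)_{l\ne i}$. The conditional relative Fisher informations average to $\int|\partial_i\log f|^2d\mu_\star$. Use (15) and Jensen's inequality, then sum over $i$. The claim follows from $(1+r)^3\le4(1+r^3)$ and $\mathbb E|X_t|^2\le2\mathcal I$. ∎

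### C.3 Learning error

We may assume $L\ge1$, since otherwise (8) is trivial. By (4) and (14), $\sum_i\int_0^T\mathbb E[(1+r_i)\delta_i^2]dt\le T\ell$.

Drop the index $i$, and put $\hat s=s\wedge L$ and $\hat r=r\wedge L$. Then $|\hat s-\hat r|\le(1+\hat s)(1+\hat r)\delta$. Substitute $1+\hat s\le1+\hat r+|\hat s-\hat r|$ and use the same inequality once more. Together with $(r-L)_+\le r^3/L^2$, this gives

$$|\hat s-r|\le(1+r)^2\delta+4L^2(1+r)\delta^2+r^3/L^2.$$

We have $g_t\le\sum_iw_i|\hat s_i-r_i|$. On $\{|X_0|_\infty\le T\}$ we also have $1\le w_i\le3T$ at all times. Cauchy–Schwarz and Lemma 5 now give

$$\mathbb E\Big[1\wedge\int_0^Tg_t\,dt\Big]\lesssim\mu_\star(|x|_\infty>T)+T\sqrt{\mathcal I\ell}+T^2L^2\ell+\frac{T\mathcal I}{L^2}.\tag{18}$$

With our choice of $L$, each of the last three terms is at most $T^{3/2}\sqrt{\mathcal I\ell}$.

### C.4 Simulation error

Applying Lemma 5 coordinate by coordinate would require of order $d\sqrt{\mathcal I}$ steps. To reach $d+\sqrt{\mathcal I}$, we compare the data with a mixture of product measures, for which the total backward rate concentrates. The comparison stops a likelihood ratio, in the spirit of Kabanov et al. (1986).

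**Lemma 6.** *Under H3, for $\Lambda\ge48Td$,*

$$\mathbb E\Big[1\wedge\int_0^T(\overleftarrow\lambda_t-\Lambda)_+dt\Big]\lesssim\mu_\star(|x|_\infty>T)+\frac{T^4\mathcal I\log^2\Lambda}{\Lambda^2}.$$

*Proof.* Put $B=\Lambda/(24\log\Lambda)$ and $\sigma=45T^2/B$. If $\sigma>1$ the claim is trivial. Let $\mu'$ be the law of $Y+\sigma\xi$, where $Y\sim\mu_\star$ and $\xi$ is an independent vector with i.i.d. coordinates of density $e^{-|x|}/2$. Primes refer to the ZZP started from $\mu'\otimes\nu$. Identify $\mu_\star$ with its Lebesgue density. By convexity and Lemma 3,

$$H^2(\mu_\star,\mu')\le\sigma^2\,\mathbb E\|\xi\cdot\nabla\sqrt{\mu_\star}\|_2^2=\frac{\sigma^2}2\int|\nabla\log f-x|^2d\mu_\star\lesssim\sigma^2\mathcal I.\tag{19}$$

*Step 1: concentration for the smoothed data.* Given $Y$, the coordinates are independent. Each has an initial density relative to $\mathcal N(0,1)$ whose logarithmic derivative is bounded by $1/\sigma+|x|$.

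For one coordinate, consider a line ending at $(t,x)$ with $|x|\le2T$. It stays in $[-3T,3T]$, and any trajectory meeting it starts in $[-4T,4T]$. Along the line, (11) gives $|\partial_tb|\le(1/\sigma+4T)b$, and $\lambda\le4T$. For $\alpha=2/\sigma+13T$, the derivative in (17) is therefore non-positive. Hence $\tilde r_i\le\alpha$ almost everywhere on $\{|x_i|\le2T\}$.

The variables $U_i=w_i\tilde r_i\mathbf 1_{|X_t^i|\le2T}$ are independent given $Y$ and lie in $[0,3T\alpha]\subset[0,B]$. By (14), their conditional means are at most $3T$. Use (15), Jensen's inequality, $y_+\le Be^{y/B}$, and $e^y\le1+2y$ on $[0,1]$. For almost every $t$ we get

$$\mathbb E'\Big[\mathbf 1_{|X_t|_\infty\le2T}\Big(\overleftarrow\lambda'_t-\frac\Lambda4\Big)_+\Big]\le\mathbb E'\Big(\sum_iU_i-\frac\Lambda4\Big)_+\le Be^{(6Td-\Lambda/4)/B}\le Be^{-\Lambda/(8B)}\le\Lambda^{-2}.\tag{20}$$

*Step 2: the likelihood ratio stays bounded.* By (2), $p_t'>0$. Let $\varrho_t=p_t/p'_t$. Let $G$ be the event that $\varrho_t(Z_t)$ and $\varrho_t(Z_{t-})$ lie in $[1/2,2]$ for all $t\le T$. By the Markov property, $\varrho_t(Z_t)$ is the density of $\mathbb P$ with respect to $\mathbb P'$ on $\sigma(Z_s:s\ge t)$.

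Scan a finite set of times in decreasing order. Let $F_+$ be the event that the first value of $\varrho_t(Z_t)$ outside $[1/2,2]$ is above $2$, and $F_-$ the event that it is below $1/2$. Decomposing according to that time gives $\mathbb P(F_+)\ge2\mathbb P'(F_+)$ and $\mathbb P(F_-)\le\mathbb P'(F_-)/2$. Therefore

$$\mathbb P(F_\pm)\lesssim\Big(\sqrt{\mathbb P(F_\pm)}-\sqrt{\mathbb P'(F_\pm)}\Big)^2\le H^2(\mu_\star,\mu').$$

Almost surely $\varrho$ is continuous along each closed segment of $Z$. Refining the set of times and using (19), we obtain $\mathbb P(G^c)\lesssim\sigma^2\mathcal I$.

*Step 3: transfer.* Let $e_t(z)=\sum_iw_ir_i\mathbf 1\{\varrho_t(\mathscr R_iz)>2\}$. This is the rate of backward jumps that land in $\{\varrho_t>2\}$, and none occurs on $G$. The compensation formula, stopped at the first such jump, gives

$$\mathbb E\Big[\mathbf 1_G\int_0^Te_t\,dt\Big]\le\mathbb P(G^c).$$

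Since $r_i=r_i'\,(\varrho_t\circ\mathscr R_i)/\varrho_t$, on $G$ we have $\overleftarrow\lambda_t\le4\overleftarrow\lambda'_t+e_t$. Moreover $p_t\le2p'_t$ at the states visited on $G$, and $|X_t|_\infty\le2T$ if $|X_0|_\infty\le T$. By (20), the expectation in the lemma is thus at most

$$\mu_\star(|x|_\infty>T)+2\mathbb P(G^c)+8T\Lambda^{-2}.$$

Substituting the value of $\sigma$ finishes the proof. ∎

Inserting (16), (18) and Lemma 6 with $\Lambda=N/T$ into (5) proves (8). ∎

## D Proof of Theorem 2 for BPS

Reflections preserve the speed. The process $(|V_t|)$ is therefore independent of $X_0$, and $|V_t|$ has the law of $|V_0|$. With $|X_t|\le|X_0|+\int_0^t|V_s|ds$ and Lemma 3, this gives

$$\mathbb E\lambda(Z_t)\lesssim\mathcal I,\qquad\mathbb E(1+|X_t\cdot V_t|)^2\lesssim T^2\mathcal I^2.\tag{21}$$

### D.1 Initialisation error

For our parameters, Lu and Wang (2022, Theorem 1) prove that the BPS semigroup satisfies $\|P_th\|_{L^2(\pi\otimes\nu)}\le Ce^{-ct/d}\|h\|_{L^2(\pi\otimes\nu)}$ for all $h$ of mean zero.

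Split $f$ at the level $e^\alpha$. The part $f\mathbf 1_{f\le e^\alpha}$ has $L^2(\pi)$ norm at most $e^{\alpha/2}$. The other part has mass at most $({\rm KL}(\mu_\star\|\pi)+1)/\alpha\lesssim\mathcal I/\alpha$. Thus $\Delta_T\lesssim\mathcal I/\alpha+e^{\alpha/2-cT/d}$. Taking $\alpha=cT/d$ gives $\Delta_T\lesssim d\,\mathcal I/T$.

### D.2 Tails of the backward rate

**Lemma 7.** *Assume H3, $d\ge2$ and $\Lambda\ge2T^3\mathcal I^2$. Then $\int_0^T\mathbb E(\overleftarrow\lambda_t-\Lambda)_+dt\lesssim\mathcal I\sqrt{T^3/\Lambda}$.*

*Proof.* By (21), times $t\le2/\Lambda$ contribute at most $C\mathcal I/\Lambda$. Write $j=j^1+j^2$, where $j^1_t=(-x\cdot v)_+\,p_t\circ\mathscr R$ comes from reflections and $j_t^2=p_t^X\otimes\nu$ from refreshments. By (6), it suffices to show for $u\le2/\Lambda$ and $n=1,2$ that

$$\int_u^T\|(j^n_t-S_uj^n_{t-u})_+\|_1dt\lesssim\mathcal I\sqrt{T^3u}.\tag{22}$$

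*Step 1: rotations.* Let $O_{il}=x_l\partial_{x_i}-x_i\partial_{x_l}+v_l\partial_{v_i}-v_i\partial_{v_l}$ and $O=(O_{il})_{i<l}$. The forward evolution of densities is a positive $L^1$ contraction that commutes with simultaneous rotations of $x$ and $v$. Hence $Op_t$ is the evolution of $Op_0$, and $|Op_t|$ is at most the evolution of $|Op_0|\le|x||\nabla\log f|\,p_0$. This last density has mass at most $C\mathcal I$ and velocity law $\nu$. Therefore

$$\int|Op_t|\,d\mathfrak m\lesssim\mathcal I,\qquad\int|v|^2|Op_t|\,d\mathfrak m\lesssim d\,\mathcal I.\tag{23}$$

*Step 2: reflections.* On $\{x\ne0\}$, put $A=(vx^{\mathsf T}-xv^{\mathsf T})/|x|^2$ and let $\Omega$ be the vector field $(Ax,Av)$. Then $\Omega p=\sum_{i<l}A_{il}O_{il}p$, so $|\Omega p|\le|v||Op|/|x|$. Also $A\circ\mathscr R=A$. With $(x,v')=\mathscr R(x,v)$, a direct computation gives

$$\frac d{ds}\Big|_{s=0}\mathscr R(x+sv,v)=\Big(v,\ -2\frac{|v|^2x+(x\cdot v)v}{|x|^2}+4\frac{(x\cdot v)^2x}{|x|^4}\Big)=2\Omega(x,v')-(v',0).$$

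The map $\mathscr R$ is a volume-preserving diffeomorphism of $\{x\ne0\}$. There, in the sense of distributions,

$$D(p\circ\mathscr R)=(2\partial_tp+2\Omega p-Dp)\circ\mathscr R\le(2|\partial_tp|+2|\Omega p|+\lambda p)\circ\mathscr R.$$

All terms are locally integrable, and almost every line avoids $x=0$. So $j^1$ has a version that is absolutely continuous along almost every line. The factor $(-x\cdot v)_+$ is non-increasing along lines. Using Lemma 3, (21) and (23),

$$\|(Dj^1+\lambda j^1)_+(t)\|_1\le2\int\Big(|x\cdot v||\partial_tp_t|+|v|^2|Op_t|+(1+|x\cdot v|)^2p_t\Big)d\mathfrak m\lesssim T^2\mathcal I^2.$$

Now $j^1_t-S_uj^1_{t-u}=\int_0^uS_s(Dj^1+\lambda j^1)_{t-s}\,ds$, and $S_s$ is a positive $L^1$ contraction. The left side of (22) for $n=1$ is thus at most $CuT^3\mathcal I^2$. This suffices, since $uT^3\mathcal I^2\le1$.

*Step 3: dilations.* For $0<\delta\le1$, the process $e^\delta Z$ is a PDMP with the same flow and reflection map. Its reflection rate is $e^{-2\delta}(x\cdot v)_+$. Its refreshment law is $\mathcal N(0,e^{2\delta}{\rm I}_d)$, which is within $C\delta\sqrt d$ of $\nu$ in total variation. Its initial law is within $\delta\|{\rm div}(zp_0)\|_1\lesssim\delta\mathcal I$ of that of $Z$. Lemma 1 and (21) give

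$$\|\mathcal L(X_t)-\mathcal L(e^\delta X_t)\|_{\rm TV}\lesssim\delta T\mathcal I.$$

Letting $\delta\to0$, we see that ${\rm div}(xp_t^X)$, and hence $x\cdot\nabla p^X_t$, is a measure of total variation at most $CT\mathcal I$. By (23), the vector of rotational derivatives of $p_t^X$ has $L^1$ norm at most $C\mathcal I$. The identity

$$|x|^2\partial_i=x_i\,(x\cdot\nabla)+\sum_lx_l(x_l\partial_i-x_i\partial_l)$$

then shows that $|x||\nabla p_t^X|$ is a measure of mass at most $CT\mathcal I$ on $\{x\ne0\}$.

Let $\chi$ be a smooth cutoff equal to $0$ for $|x|\le\rho/2$ and to $1$ for $|x|\ge\rho$, with $|\nabla\chi|\lesssim1/\rho$. Then $\nabla(\chi p_t^X)$ has mass at most $CT\mathcal I/\rho$. Since $\int|v\cdot e|\,\nu(dv)\le1$ for unit vectors $e$,

$$\int\|p_t^X-p_t^X(\cdot-uv)\|_1\,\nu(dv)\lesssim\mathbb P(|X_t|\le\rho)+uT\mathcal I/\rho.\tag{24}$$

*Step 4: refreshments.* A segment with velocity $v$ spends at most time $2\rho/|v|$ in the ball of radius $\rho$. Summing over segments with the compensation formula, and using $d\ge2$,

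$$\int_0^T\mathbb P(|X_t|\le\rho)dt\le2\rho\Big((1+T)\,\mathbb E|V_0|^{-1}+\int_0^T\mathbb E|X_t|dt\Big)\lesssim\rho T\mathcal I.$$

The norm $\|j^2_t-S_uj^2_{t-u}\|_1$ is bounded by the sum of three terms. The first is $\|p_t^X-p^X_{t-u}\|_1\le u\sqrt{\mathcal I}$, by Lemma 3. The second is the left side of (24) at time $t-u$. The third is the mass lost by killing, which is at most $u(1+\mathbb E|X_{t-u}|+ud)\lesssim u\mathcal I$.

The left side of (22) for $n=2$ is therefore at most $CT\mathcal I(u+\rho+uT/\rho)$. Taking $\rho=\sqrt{uT}$ completes the proof. ∎

### D.3 Conclusion

Take $\Lambda=N/T$. We may assume $N\ge2T^4\mathcal I^2$, so Lemma 7 bounds the simulation error by $CT^2\mathcal I/\sqrt N$. By (21),

$$\int_0^T\mathbb E\big[(\overleftarrow\lambda_t\wedge\Lambda)^2+\lambda^2\big]dt\lesssim\Lambda T\mathcal I+T^3\mathcal I^2\lesssim N\mathcal I.$$

Since $\int_0^Th_t^2dt\le T\ell$, Lemma 2 gives

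$$\int_0^T\mathbb E[g_t\wedge\Lambda]dt\lesssim N\ell+\sqrt{T\mathcal IN\ell}+\frac{T^2\mathcal I}{\sqrt N}+\frac{T^4\mathcal I^2}N.$$

When the right side of (9) is at most one, the middle terms dominate the other two. Theorem 1 now yields (9). ∎

## E Proof of Proposition 2

**Part (a).** Here $x,v,X,V$ denote first coordinates. Consider the event that there is exactly one refreshment in $[0,1]$, at a time $\tau\in[1/3,1/2]$, and that $|X_0-m|,|V_0|,|V_\tau|\le1$. Its probability is a universal constant $c_1>0$. On this event, the flow line through $Z_1$ satisfies $|x(t)-m\cos\tau\cos(t-\tau)|\le3$ for $t\in[0,1]$. For large $m$ it follows that $Z_1$ belongs to the set $\mathsf F$ of states whose flow line satisfies

$$x(t)\ge m/2\ \text{ on }[0,1],\qquad x(0)\le0.9\,m.$$

Along any such line, $\dot v=-x\le-m/2$.

With probability at least $c_1$, the forward path thus lies in $\mathsf F$ at time $1$, and its last jump before time $1$ occurs in $[1/3,1/2]$ and lands in $\{|v|\le1\}$. For the sampler to do the same, it needs a Poisson point in a subset of $[1/3,1/2]$ of length at most $4/m$, determined by $\overline Z_1$. This has probability at most $CN/(Tm)$, which proves the first claim.

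For the second claim, let $\tilde\nu$ be $\nu$ with its first marginal replaced by the standard Cauchy law. Take $p_\theta$ exact for $t>1$. For $t\le1$, take the mixture of the exact conditional density and $\tilde\nu$, with weights $1-1/m$ and $1/m$. The excess loss is at most $-\log(1-1/m)\le2/m$.

The state $\overline Z_1$ has the same law as with the exact network. By (7) with $\ell\to0$, it lies in $\mathsf F$ with probability at least $c_1/2$, provided $c$ is small enough. On $[0,1]$ the learned rate is $\nu/p_\theta\le Cm(1+v^2)e^{-v^2/2}$. Since $|\dot v|\ge m/2$, its integral along a line from $\mathsf F$ is at most $C$. With probability at least $c_1e^{-C}/2$, the sampler therefore makes no further jump and returns a point with $x\le0.9m$. As $\mu_\star(x\le0.9m)\le e^{-m^2/200}$, the claim follows.

**Part (b).** Again we follow the first coordinate. Let $\mathsf A=[-2\sigma,2\sigma]$, which has $\mu_\star$-probability at least $0.95$. Suppose that this coordinate of the sampler flips at rate at most $\Lambda'$ on $\{|x|\le T+1\}$.

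If it never flips, the output is $\overline X_T-T\overline V_T$, a variable with density at most $0.4$. Otherwise, let $t$ be the time of the last flip performed and $\overline V_t$ the velocity on reaching it. The output is then $\overline X_t+t\overline V_t$. Hence

$$\mathbb P(\overline X_0\in\mathsf A)\le0.4|\mathsf A|+\Lambda'\,\mathbb E\int_0^T\mathbf 1\{\overline X_t+t\overline V_t\in\mathsf A\}dt.$$

For each $v=\pm1$, the map $t\mapsto\overline X_t+tv$ is monotone and has derivative $2v$ when $\overline V_t=v$. The time integral is therefore at most $|\mathsf A|$, and

$$\|\mu_\star-\mathcal L(\overline X_0)\|_{\rm TV}\ge0.9-4\sigma\Lambda'.$$

The choice $\Lambda'=N/T$ is valid for every network and gives the first claim.

For the second, take $s_1=r_1\wedge L_0$ with $L_0=1/(30T\sigma)$, and $s_i=r_i$ for $i>1$. We can use $\Lambda'=3TL_0$, so the distance is at least $1/2$. Since $\delta_1\le1/L_0$, the loss (4) is at most $2/L_0^2\lesssim T^2/\mathcal I$.

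**Part (c).** Consider the fraction of coordinates lying in $[-0.3,0.3]$. Under $\mu_\star$ its mean is at least $0.99$. A given coordinate of the sampler ends in this interval without having flipped with probability at most $0.24$. Each step flips at most one coordinate, so the mean fraction for the output is at most $0.24+N/d$. The fraction takes values in $[0,1]$, so the total variation distance is at least $3/4-N/d$. ∎
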